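# A Polynomial Cost of Cold Starts for Dikin Walk

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a polytope in $\mathbb R^n$ given by $m$ inequalities, the Dikin walk of Kannan and Narayanan mixes in $O(mn)$ steps from a warm start. Their bound from a single point is larger by a factor $n\log(sm)$, where $s$ measures the asymmetry of the polytope about that point. We show that a polynomial part of this factor is real. For every fixed radius $r\in(0,1)$ and all large $n$, we construct a polytope with $m=O(n)$ inequalities, many of them redundant or repeated, and a starting point with $s\le n$, from which the walk is at variation distance $1-o(1)$ from uniform after $n^{2+1/2000}$ steps. The walk accepts proposals with constant probability throughout. It is slow because its Metropolis filter acts as a pump, which drives it exponentially close to a facet.

## 1 Introduction

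We construct a polytope on which Dikin walk, started from a well centered point, moves into an exponentially thin slab and stays there for much longer than its warm-start mixing time. The example has three features.

1. The starting point has $s\le n$, which is the guarantee one has for the center of mass. Here $s=s(x_0)$ is the supremum of $|p-x_0|/|q-x_0|$ over chords $\overline{pq}$ through $x_0$.
2. The acceptance probability is bounded below along the trajectory.
3. The mechanism works for every fixed radius $r\in(0,1)$, although it relies on a drift that vanishes for the corresponding diffusion.

Kannan and Narayanan [9] introduced the walk with $r=3/40$. They proved that it mixes in $O(mn)$ steps from a warm start and in $O(mn\cdot n\log(sm))$ steps from a point. Narayanan [14] extended the walk to other barriers, and Sachdeva and Vishnoi [16] simplified the analysis for Gaussian proposals. Reweighting the constraints reduces the dependence on $m$ [2], and has recently given $\tilde O(n^2)$ steps from a warm start [3, 12].

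These bounds grow with the logarithm of the warmness, which is of order $n$ or more for the usual feasible starts. Jiang and Chen [7] name the removal of this factor as a direction for future work. Kook and Vempala [10] avoid it by annealing, which changes the algorithm.

For the Metropolis-adjusted Langevin algorithm, Lee, Shen and Tian [11] proved cold-start lower bounds that exploit the rejection of proposals. Dikin walk does not have this weakness [9, Lemma 1]. We know of no earlier example in which it needs polynomially more than $mn$ steps from a point with polynomially bounded $s$. Our main result gives one.

**Theorem 1.** *Fix $r\in(0,1)$ and let $n$ be sufficiently large. There exist an $n$-dimensional polytope $K$ described by $m=O(n)$ inequalities (redundant and repeated ones included), a point $x_0$ with $s(x_0)\le n$, and a set $K'\subset K$ with*
$$\mathrm{vol}(K')/\mathrm{vol}(K)=\exp(-n^{1/2000}),$$
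*such that the following holds. With probability $1-n^{-\omega(1)}$, Dikin walk of radius $r$ started at $x_0$ lies in $K'$ at all times $t$ with $n^{6/5}\le t\le n^{2+1/2000}$.*

### 1.1 Running times

On this polytope, the bounds of [9] are $O(n^2)$ from a warm start and $O(n^3\log n)$ from $x_0$. Theorem 1 shows that the factor $n\log(sm)$ in their theorem cannot be replaced by a polylogarithm, or even by $(ns)^{o(1)}$.

We have not optimized the exponent, and we do not show that the whole factor $n$ is needed. Our starting point is not the analytic center. Whether the analytic center can be slow remains open.

### 1.2 The filter as a pump

We outline the idea. The continuous analogue of Dikin walk is the mirror Langevin diffusion [18, 4], for which the gradient of the logarithmic barrier is a local martingale. For the walk, this gradient has a drift proportional to $\theta\nabla V$. Here $V$ is minus the logarithm of the volume of the Dikin ellipsoid, up to a constant, and $\theta$ is a scalar bias of the filter. We show that $\theta$ is a negative multiple of the drift of $V$ itself. A change in $V$ caused by one group of coordinates therefore pushes on every other coordinate on which $V$ depends.

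Our polytope contains a clock that lowers and raises $V$ many times. A coordinate $z$ is coupled to $V$ more strongly while $V$ falls than while it rises, so each cycle moves $z$ towards $0$. At the end the coupling is switched off, and $z$ has to return by slow diffusion.

An imbalance between drift and noise in a Metropolis chain out of equilibrium was found for random walk Metropolis in [5, 8]. Lemmas 1 and 2 are analogues for Dikin walk. Transport by cyclic changes of parameters is familiar from stochastic pumps [17], where the changes are imposed from outside. The use of redundant constraints to steer an interior point method appears in [6].

## 2 One Step of Dikin Walk

### 2.1 Preliminaries

Let $K=\{x:\ell_i(x)\ge0,\ i\le m\}$, with $\ell_i$ affine and $m\le n^2$. Constants may depend on $r$. The notation $\tilde O$ hides powers of $\log n$, and *whp* means with probability $1-n^{-\omega(1)}$. Put $\eta=n^{-1/2}\log n$ and
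$$H=\sum_i\frac{\nabla\ell_i\nabla\ell_i^T}{\ell_i^2},\qquad V=\tfrac12\log\det H,\qquad u_i=\frac{H^{-1/2}\nabla \ell_i}{\ell_i},\qquad \sigma_i=|u_i|^2 .$$
Then $\sum u_iu_i^T=I$, $\sum\sigma_i=n$ and $\sum_j(u_i\cdot u_j)^2=\sigma_i\le1$. Consequently, for all real $\beta_i$,
$$\Big|\sum\beta_iu_i\Big|^2\le\sum\beta_i^2,\qquad \Big\|\sum\beta_iu_i^{\otimes e}\Big\|_F^2\le\sum\sigma_i\beta_i^2\quad(e=2,3).\tag{1}$$

From $x$, the walk stays put with probability $1/2$. Otherwise it proposes $x'=x+H^{-1/2}h$, with $h$ uniform in the ball of radius $r$. Thus $\ell_i(x')=(1+p_i)\ell_i(x)$, where $p_i=u_i\cdot h$. Write $\Delta f=f(x')-f(x)$ and
$$B_0=\sum p_i^2,\qquad B_1=\sum\frac{p_i^2}{(1+p_i)^2},\qquad B=\max(B_0,B_1),\qquad U=\Delta V.$$
The proposal is accepted with probability $\alpha=\mathbf 1_{B_1\le r^2}\min(1,e^U)$. The resulting chain $(X_t)$ is reversible for the uniform distribution $\pi$. We put $\mathcal Lf=\mathbb E[\alpha\,\Delta f]$, which is twice the expected increment of $f$.

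For a fixed vector $v$ we have $|v\cdot h|\le\eta|v|$ whp. In particular $\max|p_i|\le\eta$ whp. The second and fourth moments of $h$ give, for symmetric $A$,
$$\mathbb E\,\big|h^TAh-\tfrac{r^2}{n}\operatorname{tr}A\big|\lesssim\|A\|_F/n.\tag{2}$$

Suppose that from each point of a set $\Omega$ we have $|\Delta f|\le\beta$ whp and $|\Delta f|\le n^{O(1)}\beta$ surely. Apply Azuma's inequality to the truncated increments. Whp, on every time interval $I\subset[0,n^3]$ spent in $\Omega$, the total increment of $f$ is
$$\Delta_If=\tfrac12\sum_{t\in I}\mathcal Lf(X_t)+\tilde O\big(\beta\sqrt{|I|}\big).\tag{3}$$

### 2.2 Drift of the barrier gradient

For a vector $d$, let
$$\omega_i=\frac{\partial_d\ell_i}{\ell_i},\qquad\Phi_d=\sum\omega_i,\qquad\Gamma_d=\sum\sigma_i\omega_i=-\partial_dV,\qquad\nu_d^2=\sum\sigma_i\omega_i^2 .$$
Define the *bias* at $x$ by
$$\theta=\mathbb E\Big[\alpha\Big(\frac{n}{2r^2}(r^2-B)\mathbf 1_{U<0}+1-3\cdot\mathbf 1_{B_1>B_0}\Big)\Big].$$
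It does not depend on $d$, and $|\theta|\le3$ because $\mathbb E(r^2-B_0)\le2r^2/n$.

**Lemma 1.** *We have*
$$\mathcal L\Phi_d=\frac{r^2}{n}\big(\theta\,\Gamma_d+\tilde O(\nu_d)\big).$$
*Also $|\Delta\Phi_d|\lesssim\eta\|\omega\|_2$ whp and $|\Delta\Phi_d|\lesssim\|\omega\|_2$ surely. The last two bounds hold for partial sums of $\Phi_d$ as well, with $\omega$ restricted accordingly.*

*Proof.* Let $v=\sum\omega_iu_i=H^{1/2}d$, so that $u_i\cdot v=\omega_i$. Then
$$\Delta\Phi_d=-v\cdot h+\sum\frac{\omega_ip_i^2}{1+p_i}.$$
The bounds on increments follow from (1) and the Cauchy–Schwarz inequality.

The function $(r^2-B)_+\min(1,e^U)$ of $h$, extended by zero outside the ball, is Lipschitz. Its derivative along $v$ therefore integrates to zero. Since $\partial_vB_0=2v\cdot h$, this says
$$-\mathbb E[\alpha\,v\cdot h]=\tfrac12\,\mathbb E\Big[\alpha\Big(\mathbf 1_{B_1>B_0}\,\partial_v(B_1-B_0)-(r^2-B)\mathbf 1_{U<0}\,\partial_vU\Big)\Big].$$
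Let $p^*=\max|p_i|$ and $\mu=\sum\sigma_i|\omega_i|\le\sqrt n\,\nu_d$. Since $\sigma_i(x')=(1+O(p^*))\sigma_i$,
$$\partial_vU=-\sum\frac{\sigma_i(x')\omega_i}{1+p_i}=-\Gamma_d+O(p^*\mu),\qquad \partial_v(B_1-B_0)=-6\sum\omega_ip_i^2\,(1+O(p^*)).$$
Hence
$$\mathcal L\Phi_d=\mathbb E\Big[\alpha\Big(\tfrac12(r^2-B)\mathbf 1_{U<0}\,\Gamma_d+(1-3\cdot\mathbf 1_{B_1>B_0})\sum\omega_ip_i^2\Big)\Big]+O(\eta\mu/n).$$
By (1) and (2), replacing $\sum\omega_ip_i^2$ by $r^2\Gamma_d/n$ costs $O(\nu_d/n)$. □

### 2.3 Bias and volume

Define
$$a=\frac{r^2}n\Big|\sum\sigma_iu_i\Big|^2,\quad b=\frac{r^2}n\Big\|\sum u_i^{\otimes3}\Big\|_F^2,\quad c=\frac{r^2}n\sum\sigma_i^2,\quad\delta=\tfrac32c-a-b.$$
By (1), $a,b,c\in[0,1]$. The main lemma of this section relates the bias to the drift of $V$.

**Lemma 2.** *There are smooth positive functions $\kappa,\tilde\kappa$ on $(0,\infty)^2\times\mathbb R$ such that, wherever $a$ and $b$ exceed a fixed positive constant,*
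$$\theta=-\kappa(a,b,\delta)\,\mathcal LV+\tilde O(n^{-1/4}),\qquad\mathcal LV=\tilde\kappa(a,b,\delta)\,\delta+\tilde O(n^{-1/4}),\qquad\mathbb E\alpha\gtrsim1 .$$
*At every point, $|U|\lesssim\log n$ and $|\Delta\delta|\lesssim\eta$ whp.*

We use the following case of [15, Corollary 3.6].

**Theorem 2 (Nourdin–Peccati–Réveillac).** *Let $Z_1,Z_3$ belong to the first and third Wiener chaos of a standard Gaussian vector, with positive definite covariance matrix $\Sigma$. The 1-Wasserstein distance from $(Z_1,Z_3)$ to $N(0,\Sigma)$ is at most*
$$\|\Sigma^{-1}\|\,\|\Sigma\|^{1/2}\Big(\sum_{i,j}\operatorname{Var}(\nabla Z_i\cdot\nabla Z_j)\Big)^{1/2}.$$

*Proof of Lemma 2.* Let $W=\frac n{2r^2}(B_1-B_0)$. We have $U=\frac12\log\det\sum u_iu_i^T/(1+p_i)^2$. Whp this matrix differs from $I$ by $O(\eta)$ in operator norm and, by (1), by $O(1)$ in Frobenius norm. Taylor expansion gives
$$U=-\sum\sigma_ip_i+\tfrac32\sum\sigma_ip_i^2-\sum_{i,j}(u_i\cdot u_j)^2p_ip_j+O(\eta),$$
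$$W=-\frac n{r^2}\sum p_i^3+(1+O(\eta))\frac{3n}{2r^2}\sum p_i^4 .$$
The first formula gives $|U|\lesssim\log n$ whp. Up to a common rotation, $u_i(x')=Au_i/(1+p_i)$ with $\|A-I\|\lesssim\eta$. By (1), each of $a,b,c$ then changes by $O(\eta)$.

Write $h=re^{-\mathcal E/n}\zeta/|\zeta|$, with $\zeta$ standard Gaussian and $\mathcal E$ an independent standard exponential variable. Put $\zeta_i=u_i\cdot\zeta$. Whp, $p_i$ equals $r\zeta_i/\sqrt n$ times a common factor $1+\tilde O(n^{-1/2})$.

Substitute $r\zeta_i/\sqrt n$ for $p_i$ above. The even terms have variance $O(1/n)$, by (1) and the Gaussian Poincaré inequality. By hypercontractivity, whp
$$U=\tfrac32c-b+Z_1+\tilde O(n^{-1/2}),\qquad W=\tfrac92c+3Z_1+Z_3+\tilde O(n^{-1/2}),$$
where
$$Z_1=-\frac r{\sqrt n}\sum\sigma_i\zeta_i,\qquad Z_3=-\frac r{\sqrt n}\sum(\zeta_i^3-3\sigma_i\zeta_i).$$
These lie in the first and third chaos and have variances $a$ and $6b$. Moreover $\|\nabla^2Z_3\|\le6\max|\zeta_i|/\sqrt n$ and $\mathbb E|\nabla Z_j|^4\lesssim1$. The Poincaré inequality bounds the variances in Theorem 2 by $\tilde O(1/n)$.

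We can therefore couple $(U,W)$, at expected distance $\tilde O(n^{-1/2})$, to a Gaussian pair $(\hat U,\hat W)$ that is independent of $\mathcal E$ and has
$$\text{mean }\big(\tfrac32c-b,\ \tfrac92c\big),\qquad\text{covariance }\begin{pmatrix}a&3a\\3a&9a+6b\end{pmatrix}.$$
Whp $\frac n{2r^2}(r^2-B_0)=\mathcal E+\tilde O(1/n)$. So, outside an event of probability $\tilde O(n^{-1/4})$, the two pairs are within $n^{-1/4}$ and have the same signs, and $B_1\le r^2$ holds exactly when $\hat W\le\mathcal E$.

All the integrands involved are $\tilde O(1)$ whp and have polynomially bounded second moments. Integrating out $\mathcal E$ gives, up to errors $\tilde O(n^{-1/4})$,
$$\mathbb E\alpha=\mathbb E\hat\alpha,\qquad\mathcal LV=\mathbb E[\hat\alpha\hat U],\qquad\theta=-\tfrac12\mathbb E\big[\hat\alpha(\operatorname{sgn}\hat U+3\operatorname{sgn}\hat W)\big],$$
where
$$\hat\alpha=\min(1,e^{\hat U})\min(1,e^{-\hat W})=e^{-(|\hat U|+|\hat W|)/2}\,e^{(\hat U-\hat W)/2}.$$
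In particular $\mathbb E\alpha\gtrsim1$.

Tilting by $e^{(\hat U-\hat W)/2}$ moves the mean to $(\delta,3\delta)$. Let $(U_0,W_0)$ be centered with the same covariance. Tilting it by $e^{\delta U_0/a}$ gives that same mean. Hence for every odd function $f$,
$$\mathbb E[\hat\alpha f(\hat U,\hat W)]=Z(a,b,\delta)\,\delta\;\mathbb E\Big[e^{-(|U_0|+|W_0|)/2}\,\frac{\sinh(\delta U_0/a)}{\delta}\,f(U_0,W_0)\Big],$$
with $Z$ smooth and positive.

The fraction has the sign of $U_0$, also in the limit $\delta=0$. So the last expectation is positive for $f=U_0$ and for $f=\operatorname{sgn}U_0$. It is positive for $f=\operatorname{sgn}W_0$ too: the correlation is positive, so given $|U_0|$ and $|W_0|$, equal signs are more likely than opposite signs. These expectations are smooth in $(a,b,\delta)$, and the lemma follows. □

### 2.4 Reversibility

The next lemma limits the net motion of a reversible chain in terms of its initial density. It is in the spirit of the forward–backward martingale estimates of Lyons and Zheng [13]. We derive it from the power inequality for the numerical radius [1].

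**Theorem 3 (Berger).** *If a bounded operator $A$ on a complex Hilbert space satisfies $|\langle Af,f\rangle|\le\|f\|^2$ for all $f$, then so does each power $A^t$. In particular $\|A^t\|\le2$.*

**Lemma 3.** *Let $X_0$ have density at most $e^\Lambda$ with respect to $\pi$. Let $I_1,\dots,I_J$ be consecutive time intervals, and let $\psi_1,\dots,\psi_J$ be antisymmetric real functions on $K\times K$. For $u>0$, with probability at least $1-e^{-u}$,*
$$\sum_j\sum_{t\in I_j}\big(\psi_j-\tfrac12\psi_j^2\big)(X_t,X_{t+1})\le\Lambda+J+u .$$

*Proof.* Let $A_j$ be the operator on $L^2(\pi)$ obtained by multiplying the transition kernel by $e^{\psi_j-\psi_j^2/2}$. By reversibility,
$$|\langle A_jf,f\rangle|\le\mathbb E_\pi\big[|f(X_0)||f(X_1)|\cosh(\psi_j)e^{-\psi_j^2/2}\big]\le\|f\|^2 .$$
Under a stationary start, the exponential of the double sum has mean $\langle A_1^{|I_1|}\cdots A_J^{|I_J|}1,1\rangle\le2^J$. Under the given start its mean is at most $e^\Lambda2^J$. Apply Markov's inequality. □

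## 3 The Polytope

Let $L=\lfloor n^{1/1800}\rfloor$ and $k=4L^4\asymp n^{1/450}$. Set
$$F=\lfloor n/k^{54}\rfloor,\quad M=\lfloor n^{3/4}\rfloor,\quad D=\lfloor n/L^3\rfloor,\quad R=\lfloor\sqrt{n/L}\rfloor,$$
$$S=nk^6,\qquad N=nk^{64}\le n^{6/5},\qquad T=n^{2+1/2000}.$$

There are $k+2$ *slow* coordinates: the *switches* $y_1,\dots,y_k$, a coordinate $q$ (also written $y_{k+1}$), and $z$. There are $F$ *pistons* $\chi_j$. The remaining $n-F-k-2$ coordinates $\xi_j$ are *cells*. With sums over $i\le k$ and congruences modulo 4, put
$$\rho=1+\sum_{i\equiv1}y_i-\sum_{i\equiv3}y_i,\qquad g=1+q+\sum_{i\equiv2}y_i-\sum_{i\equiv0}y_i,\qquad w=1+q+\sum_iy_i .$$
Each cell has an *offset* $o_j$. There are $2L^2D\lesssim n/L$ *stair cells*, with
$$o_j=g+(1+1/D)^jz,\qquad-L^2D<j\le L^2D .$$
All other cells have $o_j=\rho$. The inequalities of $K$ are listed below. The integer constant $C_0$ is chosen in Lemma 8.

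| Inequalities | Copies of each |
|---|---|
| $y_i\ge0$ and $1-y_i\ge0$ for $i\le k$; $q\ge0$ | $M$ |
| $z\ge0$ | $n$ |
| $w\ge0$ | $C_0n$ |
| $R-q\ge0,\ \ 1-z\ge0,\ \ \rho\ge0,\ \ g\ge0$ | $1$ |
| $\xi_j\ge0,\ \ 1-\xi_j\ge0,\ \ \xi_j+o_j\ge0$ | $1$ |
| $\chi_j\ge0,\ \ w-\chi_j\ge0$ | $1$ |

Thus $m=O(n)$. The third inequality of each cell is redundant. So under $\pi$ the coordinate $z$ is uniform on $[0,1]$, and given the slow coordinates, all $\xi_j$ and $\chi_j/w$ are independent and uniform on $[0,1]$. On $K$ we have $w-k\le g\le w\le2R$.

The pistons will push $w$ upwards, and the switches will pass from $0$ to $1$ in order. Let $\Pi(w)$ be the value of $(\rho,g)$ when $y_i=\min(1,(w-i)_+)$ and $q=(w-k-1)_+$. The path $\Pi$ travels $L^4$ times around the square
$$(1,1)\to(2,1)\to(2,2)\to(1,2)\to(1,1),$$
and then leaves along the ray on which $\rho=1$ and $g$ increases.

We draw $X_0$ uniformly from the box
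$$\frac M{iS+n}\le y_i\le\frac M{iS}\ \ (i\le k+1),\qquad\frac1n\le z\le\frac2n,\qquad\frac1n\le\xi_j\le1-\frac1n,\qquad\frac13\le\chi_j\le\frac23 .$$
At each point $x_0$ of the box, every irredundant inequality satisfies $\sup_K\ell_i\le n\,\ell_i(x_0)$. Hence $s(x_0)\le n$.

The box has volume at least $e^{-2F}$, and $\mathrm{vol}(K)\le R(2R)^F$. A step of the chain cannot increase the supremum of a density. So at all times $X_t$ has Lebesgue density at most $e^{2F}$, and density at most $e^\Lambda$ with respect to $\pi$, where $\Lambda=F\log n$.

## 4 Analysis

Let $t_*$ be the first time at which $w\ge4k$. The main lemma of this section is the following.

**Lemma 4.** *There is a constant $c_*>0$ such that whp $t_*\le N$ and $\log z(X_{t_*})\le-c_*L$.*

We prove it in Section 4.3 and deduce Theorem 1 in Section 4.4.

### 4.1 Cells near equilibrium

The two or three inequalities of a piston or cell form a *block*. For $i$ in a block, let $\sigma_i^0=\ell_i^{-2}/\sum_{i'}\ell_{i'}^{-2}$, the sum being over that block. For all other $i$, let $\sigma_i^0=0$. The third inequality of a stair cell has $\sigma_i^0\le g^{-2}$.

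**Lemma 5.** *We have $\sigma_i\ge\sigma_i^0$ and $\sum_i(\sigma_i-\sigma_i^0)=k+2$. The same sum over the inequalities involving $z$ is at most $2$.*

*Proof.* The vectors $H^{1/2}e$, with $e$ ranging over the cell and piston axes, are mutually orthogonal. The projection $u_i^0$ of $u_i$ onto their span has squared length $\sigma_i^0$. This proves the first two claims.

For the last, retain only the stair blocks and the bounds on $z$. Deleting rows cannot decrease the leverage scores $\sigma_i$ of the remaining rows. The rank of the remaining system exceeds its number of blocks by $2$. □

Define
$$\gamma(o)=\frac12\int_0^1\log\Big(1+\frac{(\xi+o)^{-2}}{\xi^{-2}+(1-\xi)^{-2}}\Big)d\xi .$$
This function is positive and strictly decreasing, and it tends to $0$ at infinity. We write $\Phi_z,\Gamma_z,\nu_z$ when $d$ is the unit vector along $z$.

**Lemma 6.** *Whp the following hold at all times $t\le T$.*

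*(i) $a,b\gtrsim1$.*

*(ii) $\sum_j\min(\chi_j,w-\chi_j)\ge F/100$.*

*(iii) Suppose that all $y_i$ and $1-y_i$ $(i\le k)$ are at least $1/n$, that $1/n\le q\le R/2$, that $\rho,g\ge1/2$, and that $e^{-L^2/2}\le z\le1/2$. Then, up to errors $\tilde O(k^{-27})$,*
$$b=\bar b,\qquad c=\bar c,\qquad\frac Vn=\bar v,\qquad\frac{z\Phi_z}n=\bar\varphi,\qquad\frac{z\Gamma_z}n=\frac Dn\gamma(g).$$

*Here $\bar b,\bar c,\bar v,\bar\varphi$ are deterministic functions of $(\rho,g,\log z)\in[\frac12,\infty)^2\times\mathbb R$, with $\bar c\ge\bar b\gtrsim1$. Each is a fixed function of $\rho$ with bounded derivatives, plus a term that is $O(1/L)$ together with its first two derivatives. The fixed function is $\mathrm{const}+\gamma(\rho)$ for $\bar v$, and $1$ for $\bar\varphi$.*

*Proof.* A set of $\pi$-measure $O(e^{-2\Lambda})$ is whp never visited before time $T$.

(i) Within a block, regard the $u_i^0$ as signed scalars, and let
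$$\mathcal B=\sum_{\rm blocks}\Big(\sum_i(u_i^0)^3\Big)^2 .$$
Projecting as in Lemma 5 and using (1) gives $nb/r^2\ge\mathcal B$ and $\sqrt{na}/r\ge\sqrt{\mathcal B}-\sqrt{k+2}$. A cell with $\xi_j>0.9$ contributes at least $1/2$ to $\mathcal B$. There are at least $n/20$ such cells outside a set of measure $e^{-\Omega(n)}$.

(ii) The set on which this fails has volume at most $R\,2^F(F/100)^F/F!\le R(e/50)^F$. Multiply by the density bound $e^{2F}$.

(iii) We first reduce each quantity to a sum over blocks. By Lemma 5, replacing $\sigma_i$ by $\sigma^0_i$ changes $nc$ and $z\Gamma_z$ by $O(k)$. By (1), the contraction of $\sum u_i^{\otimes3}$ with any unit vector has norm at most $1$. Hence $nb/r^2=\mathcal B+O(k)$.

Next, $V$ is the sum over blocks of $\frac12\log\sum_i\ell_i^{-2}$, plus half the log-determinant of the Schur complement on the slow coordinates. A piston contributes $\nabla w\nabla w^T/(\chi_j^2+(w-\chi_j)^2)$ to that complement. Under our hypotheses its eigenvalues therefore lie between $n^{-O(1)}$ and $n^{O(1)}z^{-2}$, and its log-determinant is $O(kL^2)$. Finally,
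$$z\Phi_z=n+\sum_{\rm stair}\frac{o_j-g}{\xi_j+o_j}-\frac z{1-z}.\tag{4}$$

Condition on the slow coordinates under $\pi$. The block terms are then independent. Apart from the summand $-\log w$ that each piston contributes to $V$, they have uniformly exponential tails. By Bernstein's inequality, outside a set of measure $e^{-2\Lambda}$ the pistons contribute $\tilde O(F)$, and each sum over cells is within $O(\sqrt{n\Lambda})=\tilde O(nk^{-27})$ of its mean.

Define the barred functions by these cell means, adding $1$ in the case of $\bar\varphi$. The mean of a cell term is a smooth function of $1/o_j\in[0,2]$, multiplied in (4) by $1-g/o_j$. It therefore has bounded derivatives in $\rho,g,\log z$. All but an $O(1/L)$ fraction of the coordinates are cells with offset $\rho$, which gives the stated form. The bounds $\bar c\ge\bar b\gtrsim1$ follow from Cauchy–Schwarz within each block and from the argument for (i).

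It remains to evaluate $z\Gamma_z$. With $e_j=(1+1/D)^jz$, the mean of its cell terms is $-\sum_je_j\gamma'(g+e_j)$. This is a Riemann sum in $\log e_j$, with mesh $\log(1+1/D)$, of a function with bounded variation and exponentially decaying tails. It equals
$$-D\int_0^\infty\gamma'(g+e)\,de+O(1)=D\gamma(g)+O(1).\qquad\square$$

**Lemma 7.** *Whp, for every interval $I\subset[0,T]$,*
$$\sum_{t\in I}\big(\delta^2+\theta^2+(\mathcal LV)^2\big)(X_t)=\tilde O\big(F+|I|n^{-1/2}\big).$$

*Proof.* Let $U^\circ(x,x')$ be $V(x')-V(x)$ truncated to $[-C\log n,C\log n]$, with $C$ so large that whp the truncation is never active. Write $\delta_t=\delta(X_t)$ and $U_t^\circ=U^\circ(X_t,X_{t+1})$. Apply Lemma 3 with $J=1$, $u=\Lambda$ and
$$\psi=\tfrac\varepsilon2\big(\delta(x)+\delta(x')\big)U^\circ,\qquad\varepsilon=\log^{-3}n.$$
Since $|\Delta\delta|\lesssim\eta$ whp, we obtain
$$\sum_I\delta_tU^\circ_t\le o(1)\sum_I\delta_t^2+\tilde O\big(F+|I|n^{-1/2}\big).$$

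By Lemmas 2 and 6(i), $\mathbb E[\delta_tU_t^\circ\mid X_t]\ge c_1\delta_t^2-\tilde O(n^{-1/2})$ for a constant $c_1>0$. Let $\mathcal M$ be the martingale part of $\sum\delta_tU_t^\circ$. By Hoeffding's lemma,
$$\exp\Big(-\varepsilon\mathcal M-\tfrac12\varepsilon^2C^2\log^2n\sum\delta_t^2\Big)$$
is a supermartingale. So whp $\mathcal M\ge-o(1)\sum\delta_t^2-\tilde O(1)$.

Together these bound $\sum\delta_t^2$. Lemma 2 bounds the other two sums. □

Since $Nn^{-1/2}\le F$, the Cauchy–Schwarz inequality gives
$$\sum_{t\le N}\big(|\theta|+|\mathcal LV|\big)(X_t)=\tilde O(\sqrt{NF})=\tilde O(nk^5).\tag{5}$$

### 4.2 The clock

We measure progress by the function
$$Q=\frac Mq-\frac1{R-q}+\frac1g+\sum_{\rm stair}\frac1{\xi_j+o_j}+\frac{C_0n+F}w .$$
This is $F/w$ plus the sum of $\partial_q\ell_i/\ell_i$ over all inequalities except those of the pistons.

**Lemma 8.** *For a suitable $C_0$ there is a constant $c_2>0$ with the following property. At points where Lemma 6(i) and (ii) hold, $g\ge1/2$ and $n^{-1/3}\le q\le R/2$,*
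$$n\,\mathcal LQ\le-c_2\frac F{w^2}+O\Big(|\theta|\frac n{g^3}+\theta^2\frac Fw\Big).$$
*At such points $|\Delta Q|\lesssim\eta(\sqrt M/q+\sqrt n/g)$ whp, and the same bound without $\eta$ holds surely.*

*Proof.* The bounds on $\Delta Q$ follow from Lemma 1, since $F/w$ is itself a partial sum of the terms from $w\ge0$.

Let $A_j=\chi_j^2+(w-\chi_j)^2$ at the current point. Let $d$ have component $1$ along $q$, component $\chi_j^2/A_j$ along $\chi_j$, and no others. The two inequalities of piston $j$ have $\omega_i=\chi_j/A_j$ and $\omega_i=(w-\chi_j)/A_j$.

Let $\Gamma'$ be the piston part of $\Gamma_d$. Then $\Gamma'\lesssim F/w$, and by Lemmas 5 and 6(ii),
$$\Gamma'\ge\sum_j\frac{\chi_j(w-\chi_j)w}{A_j^2}\gtrsim\frac F{w^2},\qquad0\le\sum_j\Big(\frac1{A_j}-\frac1{w^2}\Big)\le\frac{2\Gamma'}w .$$
The sum of $\omega_ip_i$ over the piston inequalities is exactly $\Delta w\sum_j1/A_j$. Therefore
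$$\Delta Q=\Delta\Phi_d-\sum_{\rm pistons}\frac{\omega_ip_i^2}{1+p_i}+\Delta w\sum_j\Big(\frac1{A_j}-\frac1{w^2}\Big)+O\Big(\frac{F(\Delta w)^2}{w^3}\Big).$$
The $C_0n$ copies of $w\ge0$ give $\mathbb E(\Delta w/w)^2\le r^2/(C_0n^2)$. By Lemma 1 and (2),
$$n\,\mathcal LQ\le r^2\theta\,\Gamma_d-\Big(\frac{r^2}2\mathbb E\alpha-\frac{2r}{\sqrt{C_0}}\Big)\Gamma'+\tilde O(\nu_d)+O\Big(\frac F{nw}\Big).$$
The lower bound on $\mathbb E\alpha$ depends only on $r$. Choose $C_0$ so that the bracket is bounded below by a positive constant.

By Lemma 5,
$$|\Gamma_d-\Gamma'|\lesssim\frac n{g^3}+\frac kq+\frac kg,\qquad\nu_d\lesssim\sqrt{\frac{\Gamma'}w}+\frac{\sqrt n}{g^2}+\frac kq+\frac kg .$$
We have $w\le3kg$, $w\le q+k+1$ and $F\asymp n^{0.88}$. So every term in the bound on $\nu_d$, as well as $F/(nw)$, is smaller than $\Gamma'$ by a power of $n$. Finally, use $|\theta|\Gamma'\le\varepsilon\Gamma'+\theta^2\Gamma'/\varepsilon$ with a small constant $\varepsilon$. □

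**Lemma 9.** *Whp $t_*\le N$, and at all times $t\le t_*$ the numbers $q$, $y_i$ and $1-y_i$ $(i\le k)$ are at least $n^{-1/3}$, and $(\rho,g)=\Pi(w)+O(n^{-1/4})$.*

*Proof.* Put $f_i=M/y_i-M/(1-y_i)$ for $i\le k$, and $f_{k+1}=M/q$. Initially $f_i=iS+O(n)$. Stop the walk at $\min(t_*,N)$, or earlier at the first failure of
$$|f_{i+1}-f_i-S|\le S/2\quad(i\le k),\qquad f_{k+1}\le2kS .\tag{6}$$

Suppose that (6) holds. Then all $|f_i|\le2kS$, so $q$, $y_i$ and $1-y_i$ are at least $M/(3kS)\ge n^{-1/3}$. The $f_i$ increase with $i$, and at most one has $|f_i|<S/4$. If $f_i\ge S/4$ then $y_i\le4M/S$, and if $f_i\le-S/4$ then $1-y_i\le4M/S$. Hence $(\rho,g)=\Pi(w)+O(kM/S)$, as claimed. In particular, whp $\rho,g\ge1/2$ up to and including the stopping time.

Let $d$ be the difference of the unit vectors along $y_{i+1}$ and $y_i$. It leaves $w$ unchanged. Therefore
$$\Phi_d=f_{i+1}-f_i+O(n),\qquad|\Gamma_d|\lesssim n,\qquad\nu_d\lesssim\sqrt n,\qquad\|\omega\|_2\lesssim kS/\sqrt M .$$
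By Lemma 1, (3) and (5), the change in $\Phi_d$ up to the stopping time is
$$\tilde O\Big(nk^5+\frac N{\sqrt n}+kS\sqrt{\frac N{nM}}\Big)=o(S).$$
So the first condition in (6) does not fail.

Likewise $Q=f_{k+1}+O(n)$, and Lemmas 7 and 8 give
$$0\le Q(X_t)\le(k+1)S+o(S)-\frac{c_2Ft}{32nk^2}.$$
So the second condition does not fail either. At $t=N$ the last term has order $nk^8$, whereas $kS=nk^7$. The walk therefore stops at $t_*<N$. □

### 4.3 The pump

For $z\le1/2$, define $\lambda=\log(\Phi_z/n)$, and set $\lambda=0$ elsewhere. By (4), $\lambda=-\log z+O(1/L)$ when $z\le1/2$. There are $O(R^2)$ stair cells, so Lemma 5 gives
$$z|\Gamma_z|\lesssim1+R^2/g^2,\qquad z\nu_z\lesssim1+R/g.\tag{7}$$
For $z\le1/4$, Lemma 1 shows that $|\Delta\lambda|=\tilde O(1/n)$ whp, that $|\Delta\lambda|\lesssim n^{-1/2}$ surely, and that
$$\mathcal L\lambda=\frac{r^2}n\,\theta\,\frac{\Gamma_z}{\Phi_z}+\tilde O\Big(\frac{1+R/g}{n^2}\Big).\tag{8}$$

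*Proof of Lemma 4.* Let $t_1$ be the earlier of $t_*$ and the first time at which $z\notin[e^{-L^2/3},1/4]$. By Lemma 9, $t_1\le N$, and Lemma 6(iii) applies at all times $t\le t_1$.

*Reduction to two variables.* Substitute $(\rho,g)=\Pi(w)$ in the barred functions. The map $\log z\mapsto-\log z+\log\bar\varphi$ has derivative $-1+O(1/L)$. By inverting it, we regard the barred functions as functions of $(w,\lambda)$. Along the walk,
$$\frac Vn=\bar v(w,\lambda)+\tilde O(k^{-27}),\qquad r^2\kappa(a,b,\delta)\frac{\Gamma_z}{\Phi_z}=\beta(w,\lambda)+O(|\delta|)+\tilde O(k^{-27}),\tag{9}$$
where we used $a=\frac32c-b-\delta$ and put
$$\beta=r^2\kappa\big(\tfrac32\bar c-\bar b,\bar b,0\big)\frac{D\gamma(g)}{n\bar\varphi}=\frac Dn\,\gamma(g)\big(\kappa_0(\rho)+O(1/L)\big).$$
The function $\kappa_0$ is positive, continuous and independent of $n$. Both $\bar v$ and $\beta$ are $O(1)$-Lipschitz and piecewise smooth in $w$, with
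$$\partial_\lambda\bar v,\ \partial^2_\lambda\bar v,\ \partial_\lambda\partial_w\bar v=O(1/L),\qquad\beta=O(L^{-3}),\qquad\partial_\lambda\beta=O(L^{-4}).\tag{10}$$

*Short intervals.* Cut $[0,N]$ into $J=k^{26}$ equal intervals, and truncate this partition at $t_1$. Let $(w_j,\lambda_j)$ be the values at the division points.

The increments of $w$ and $\lambda$ are whp bounded by some $\beta_0=\tilde O(k/n)$. Apply Lemma 3 with $u=\Lambda$ and $\psi_j$ equal to $\pm\varepsilon$ times the increment truncated to $[-\beta_0,\beta_0]$. On a total length $\tau$, the choice $\varepsilon=\sqrt{\Lambda/\tau}/\beta_0$ bounds the signed sum of increments by $O(\beta_0\sqrt{\Lambda\tau})$.

Since $J\ll\Lambda$, we may take a union bound over all signs and endpoints. Thus whp $w$ and $\lambda$ oscillate by $\tilde O(k^{-7})$ on each interval, and $\sum_j|w_{j+1}-w_j|=\tilde O(k^6)$. In particular,
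$$\sum_j(w_{j+1}-w_j)^2=o(1).\tag{11}$$

We claim that
$$\lambda_{j+1}-\lambda_j=-\beta(w_j,\lambda_j)\big(\bar v(w_{j+1},\lambda_{j+1})-\bar v(w_j,\lambda_j)\big)+\epsilon_j,\qquad\sum_j|\epsilon_j|=o(1).\tag{12}$$
To see this, apply (3) to $\lambda$ and to $V/n$, and use (8), Lemma 2 and (9). Summed over all intervals, the errors are as follows.

- The martingale terms contribute $\tilde O(\sqrt{JN}/n)=\tilde O(k^{45}n^{-1/2})$.
- The errors in (8) and Lemma 2 contribute $\tilde O(Nn^{-5/4})=\tilde O(k^{64}n^{-1/4})$.
- Freezing the coefficient at $\beta(w_j,\lambda_j)$ costs $O\big(\frac1n\sum_t|\mathcal LV|(|\delta|+\tilde O(k^{-7}))\big)$. By Lemma 7 and (5), this is $\tilde O(F/n+k^{-2})$.
- Replacing $V/n$ by $\bar v$ at the division points costs $\tilde O(Jk^{-27})=\tilde O(1/k)$.

Each is $o(1)$, which proves (12).

*Integration around the square.* Consider the equation $d\lambda=-\beta\,d\bar v$, that is,
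$$\frac{d\lambda}{dw}=G(w,\lambda):=-\frac{\beta\,\partial_w\bar v}{1+\beta\,\partial_\lambda\bar v}.$$
Let $\lambda^*$ be the value at $w_{j+1}$ of the solution through $(w_j,\lambda_j)$. It satisfies the equation in (12) in place of $\lambda_{j+1}$, with error $O((w_{j+1}-w_j)^2)$. Subtracting and using (10) gives
$$|\lambda_{j+1}-\lambda^*|\lesssim|\epsilon_j|+(w_{j+1}-w_j)^2 .$$

By (10), $\partial_\lambda G=O(L^{-4})$, and $w$ ranges over an interval of length $O(L^4)$. So the flow between any two values of $w$ is $O(1)$-Lipschitz. Label each solution by its value at $w=1$. By (11) and (12), the label of the solution through $(w_j,\lambda_j)$ changes by $o(1)$ in total. This argument does not require $w_j$ to be monotone.

It remains to integrate
$$G=-\frac Dn\,\gamma(g)\,\kappa_0(\rho)\,\gamma'(\rho)\,\frac{d\rho}{dw}+O(L^{-4}).$$
In one circuit of the square, $\rho$ increases while $g=1$ and decreases while $g=2$. The main term therefore integrates to $c_*D/n$, where
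$$c_*=\big(\gamma(1)-\gamma(2)\big)\int_1^2\kappa_0(\rho)\,|\gamma'(\rho)|\,d\rho>0 .$$
If $\Pi$ has completed $P\le L^4$ circuits at $w(X_{t_1})$, we conclude that
$$\log z(X_{t_1})=-\log n-c_*P/L^3+O(1).$$
This places $z$ inside $[e^{-L^2/3},1/4]$. Hence $t_1=t_*$ and $P=L^4$, and the lemma follows. □

### 4.4 The slow return

We now show that $w$, and with it $g$, grows to order $R$. By (7), this removes the coupling between $z$ and $V$.

**Lemma 10.** *Whp $[t_*,T]$ splits into $O(\log n)$ intervals. On the last one $g\asymp R$. On each of the others, $g\asymp w_0$ for some $w_0\in[k,R]$, and the length of the interval is $O(n^2w_0/F)$.*

*Proof.* Where $3k/2\le w\le R/2$, we have $g\asymp q\asymp w$ and $Q=(1+o(1))C_0n/w$. By Lemma 8, the increments of $\log Q$ there are $\tilde O(1/n)$ whp. The same lemma, concavity of the logarithm and the arithmetic–geometric mean inequality give
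$$\mathcal L\log Q\le-c_3\frac F{n^2w}+O\Big(\theta^2\Big(\frac1{Fw^3}+\frac F{n^2}\Big)\Big)$$
for a constant $c_3>0$.

Let $I$ be an interval on which $w\in[w_0/2,2w_0]$, where $4k\le w_0\le R/5$. By Lemma 7, the terms containing $\theta^2$ sum to
$$\tilde O\Big(\frac1{w_0^3}+\frac{F^2}{n^2}\Big)+|I|\cdot\tilde O\Big(\frac1{\sqrt nFw_0^3}+\frac F{n^{5/2}}\Big)=o(1)+o\Big(\frac{|I|F}{n^2w_0}\Big).$$
Here we used $F^2\gg n^{3/2}$ and $w_0\le\sqrt{n/L}$. The martingale term $\tilde O(\sqrt{|I|}/n)$ obeys the same final bound, because $w_0$ is smaller than $F$ by a power of $n$. So, for a constant $c_4>0$,
$$\Delta_I\log w\ge c_4\frac{|I|F}{n^2w_0}-o(1).$$

Thus from any value $w_0\in[4k,R/5]$, the variable $w$ doubles within $O(n^2w_0/F)$ steps without first halving, unless time $T$ intervenes. Iterate from $t_*$ until $w\ge R/6$.

A step changes $w$ by a factor $1+O(n^{-1/2})$. Any later descent must therefore pass through $[R/6,R/5]$, where the same statement applies. So $w\ge R/12$ from then on. □

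*Proof of Theorem 1.* By Lemma 4, whp $t_*\le n^{6/5}$ and $\log z(X_{t_*})\le-c_*L$. We bound the subsequent change in $\lambda$, for as long as $z\le1/4$.

Let $I$ be an interval of Lemma 10 other than the last. By Lemma 7,
$$\sum_I|\theta|=\tilde O\big(\sqrt{|I|F}+|I|n^{-1/4}\big)=\tilde O(nw_0).$$
By (7) and (8), and since $R^2\le n$,
$$\sum_I|\mathcal L\lambda|\lesssim\frac1{nw_0^2}\sum_I|\theta|+\tilde O\Big(\frac{|I|R}{n^2w_0}\Big)=\tilde O\Big(\frac1k+\frac RF\Big).$$
These intervals contribute $o(1)$ in total.

On the last interval $|\mathcal L\lambda|=\tilde O(n^{-2})$, which contributes $\tilde O(n^{1/2000})=o(L)$. The martingale term in (3) is $\tilde O(\sqrt T/n)=o(L)$.

Hence whp $\log z\le-c_*L/2\le-n^{1/2000}$ throughout $[t_*,T]$. Take
$$K'=K\cap\{z\le\exp(-n^{1/2000})\}.$$
It has the stated volume because $z$ is uniform under $\pi$. We have proved the conclusion for $X_0$ uniform in the starting box. By averaging, it holds for some point $x_0$ of the box, and that point has $s(x_0)\le n$. □
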